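# A Nonlinear Decomposition of Multiple Datasets into Pairwise Independent Common and Distinctive Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint analyses of several datasets often split each signal into a common part and a distinctive part. Ideally, the distinctive parts are unrelated to one another, the common part is unrelated to each of them, and all parts are determined by the signals. No nondegenerate linear decomposition of two correlated variables meets all three requirements. We show that this conflict disappears for nonlinear decompositions, even when "unrelated" means independent. In any nondegenerate analytic model that generates $K$ datasets from one common and $K$ distinctive sources, the sources can be replaced by functions of the signals so that the signals are reproduced exactly and any $K$ of the $K+1$ sources keep their exact joint law. For additive models with regular densities, these functions can be continuous everywhere and infinitely differentiable outside a closed null set. Neither $K+1$ in place of $K$ nor, with one common factor, continuous differentiability is attainable. For two high-dimensional datasets with Gaussian signals, the resulting matrices are consistently estimated from noisy data.

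**Keywords:** canonical variable, common structure, distinctive structure, factor indeterminacy, pairwise independence.

## 1 Introduction

Genomic and imaging studies routinely measure several types of data on the same subjects. A basic task is to separate the variation shared by these datasets from the variation specific to each. For data matrices $Y_k\in\mathbb R^{p_k\times n}$ on $n$ subjects, the usual model is

$$Y_k=X_k+E_k=C_k+D_k+E_k,\qquad k=1,\dots,K, \tag{1}$$

with low-rank signal $X_k$, common part $C_k$, distinctive part $D_k$ and noise $E_k$.

Existing methods differ in which desirable property they give up. JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) make common and distinctive parts orthogonal, but leave the distinctive parts correlated. D-CCA (Shu, Wang and Zhu, 2020) makes two distinctive parts uncorrelated, but leaves them correlated with the common part. D-GCCA (Shu, Qu and Zhu, 2022) treats $K\ge3$ and secures one uncorrelated pair of distinctive variables at each stage. D-CDLF (Shu, 2024) obtains both kinds of uncorrelatedness for $K=2$ by adding simulated variables, so its parts are no longer determined by the signals. That device reflects the classical indeterminacy of factor scores (Wilson, 1928; Guttman, 1955; Peeters, 2026). All these constraints concern second moments. Shu, Wang and Zhu (2020) left nonlinear dependence for future work.

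Let $z_k\in\mathbb R^{r_k}$ be the factor vector of the $k$th signal, and put $z=(z_1,\dots,z_K)\in\mathbb R^N$ with $K\ge2$. Suppose that

$$z_k=F_k(s_0,s_k),\qquad s_0,s_1,\dots,s_K\ \text{independent}. \tag{2}$$

The common source $s_0$ may induce linear or nonlinear dependence between the datasets. The sources have more coordinates than $z$, so they cannot be recovered from it. We seek a common vector $c$ and distinctive vectors $d_k$ such that

$$z_k=F_k(c,d_k)\ \text{ almost surely for all }k, \tag{3}$$

$$c,d_1,\dots,d_K\ \text{ are functions of }z, \tag{4}$$

$$\text{any }K\text{ of }c,d_1,\dots,d_K\text{ have the joint law of the corresponding sources}. \tag{5}$$

By (5), the distinctive vectors are mutually independent, and $c$ is independent of any $K-1$ of them.

Consider standardized jointly normal variables $z_1,z_2$ with correlation $\rho\in(0,1)$, to be written as $z_k=c+d_k$. Their span is a plane, which cannot contain three nonzero orthogonal elements. This observation motivates D-CCA. Leaving the plane makes uncorrelatedness easy: replace the simulated variable of D-CDLF by a standardized Hermite polynomial of degree three in the standardized sum $z_1+z_2$. Independence is much more demanding, because a single function on the plane must then produce three prescribed bivariate laws. We show that a continuous function does so.

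Our contributions are as follows. We prove that (3)–(5) are solvable in every nondegenerate analytic model, for any number of datasets (Theorem 1). For additive models we construct a continuous solution that is smooth almost everywhere (Theorem 2). We show that continuous differentiability is impossible with one common factor, and that in the example above it essentially forces D-CCA (Theorem 3). Finally, we estimate the new decomposition in high dimensions (Theorem 4).

Classical results on removing randomization preserve finitely many integrals (Dvoretzky, Wald and Wolfowitz, 1951) or construct independent partitions (Romanovsky and Sudakov, 1965). Gladkov, Kolesnikov and Zimin (2020) study measures with prescribed overlapping marginals, including measures carried by a graph over two of three coordinates. Here the graph must lie over an additional nonlinear statistic whose law is also prescribed. Ohayon, Michaeli and Elad (2024) show that deterministic solutions of an inverse problem have diverging Lipschitz constants as their joint law with the data approaches the true one. Our results show that all proper marginals can nevertheless be matched exactly.

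The proofs borrow several ideas. These are the Baire category argument of De Lellis and Székelyhidi (2009), common multiples of differential operators (Ore, 1931), and the fast loops of convex integration (Gromov, 1986). Reserving a region to absorb errors follows the idea of Rödl, Ruciński and Szemerédi (2006).

Section 2 presents the decomposition and its estimator. Section 3 gives the asymptotic theory, and Section 4 discusses limitations. All proofs are in the supplementary material.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\|\cdot\|_\infty$ for the supremum norm. "Smooth" means $C^\infty$. Measures are identified with their densities when these exist. The constant $C$ may change from line to line.

## 2 The Decomposition

### 2.1 General models

Collect the sources in $s\in\mathbb R^q$ and write (2) as $z=F(s)$. The first theorem needs neither independence nor the block structure of (2).

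**Theorem 1 (Existence).** *Let $q>N\ge1$, and let $s\in\mathbb R^q$ have a density that is continuous outside a closed null set. Let $F:\mathbb R^q\to\mathbb R^N$ be real analytic. Assume that its Jacobian has rank $N$ somewhere and that no partial derivative $\partial_iF$ vanishes identically. Put $z=F(s)$. Then there is a Borel map $G:\mathbb R^N\to\mathbb R^q$ such that*

1. *$F(G(z))=z$ almost surely;*
2. *any $q-1$ entries of $G(z)$ have the same joint law as the corresponding entries of $s$.*

*The law of $G(z)$ can be taken arbitrarily close to that of $s$ in the weak topology. No map satisfying (1) of this theorem makes the two laws equal.*

Taking $(c,d_1,\dots,d_K)=G(z)$ solves (3)–(5). The theorem covers linear factor models, models with partially shared sources, and neural networks with analytic activations, whenever the stated nondegeneracy holds. Its last assertion shows that $K$ cannot be replaced by $K+1$ in (5).

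### 2.2 Additive models

Estimation calls for more than measurability. We now take

$$z_k=B_ks_0+s_k,\qquad s_0\in\mathbb R^m,\qquad \operatorname{rank}(B_k)=m\ge1. \tag{6}$$

The rank condition says that every common factor enters every dataset. The matrices $B_k$ are fixed. The source laws may depend on a parameter $t$ in a compact box $\mathcal T$, possibly a single point.

**Assumption 1.** *The sources are independent. Each $s_j$ has a positive density $e^{-U_j(u;t)}$ that is smooth in $(u,t)$, with bounded derivatives of each order. There are $\kappa\in(0,1)$ and $a>0$ such that, for all $j,t$ and $|u|\ge1/\kappa$,*

$$\kappa\le|\nabla_uU_j|\le|u|^a,\qquad u^\top\nabla_uU_j\ge\kappa|u|\,|\nabla_uU_j|.$$

Normal, finite normal mixture, and logistic sources satisfy this assumption.

**Theorem 2 (Regularity).** *Under (6) and Assumption 1, there are a continuous function $c:\mathcal T\times\mathbb R^N\to\mathbb R^m$ and a closed null set $\mathcal N\subset\mathbb R^N$ such that*

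1. *for every $t$, the vectors $c(t,z)$ and $d_k=z_k-B_kc(t,z)$ satisfy (3)–(5);*
2. *$c$ is smooth on $\mathcal T\times(\mathbb R^N\setminus\mathcal N)$;*
3. *$|c(t,z)|\le C(1+|z|)$.*

*For the normal example, take $B_1=B_2=1$, source variances $\rho,1-\rho,1-\rho$, and $t=\rho\in[\rho_*,1-\rho_*]$ with $\rho_*>0$. Then $c$ can also be taken symmetric in $(z_1,z_2)$ and odd in $z$.*

The exceptional set cannot in general be removed.

**Theorem 3 (Rigidity).**

*(i) Assume (6) and Assumption 1, with $m=1$ and $t$ fixed. If $c\in C^1(\mathbb R^N)$ and $(z_k-B_kc(z))_{k\le K}$ has the law of $(s_1,\dots,s_K)$, then $\mathbb E\,c(z)^2\ne\mathbb E\,s_0^2$. Hence (3)–(5) have no $C^1$ solution.*

*(ii) In the normal example, let $c\in C^1(\mathbb R^2)$ and let $d_k=z_k-c(z)$, $k=1,2$, be independent and nonconstant. Then $c$ is affine and is correlated with $d_1$ or $d_2$. If also $d_1,d_2$ have mean zero and equal variances, then*

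$$c=\Big(1\pm\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)\frac{z_1+z_2}{2}.$$

The minus sign gives D-CCA. Thus D-CCA has the smallest common variance among all $C^1$ decompositions with centered, independent and identically distributed distinctive variables.

### 2.3 Definition and estimation of common and distinctive matrices

Let $K=2$, and let the columns of $(X_1;X_2)$ be independent copies of a centered Gaussian vector $(x_1;x_2)$. Let $(z_{1\ell},z_{2\ell})$, $\ell\le r_{12}$, be the canonical pairs with nonzero correlations $\rho_\ell$. Assume that these correlations are distinct and lie in $[\rho_*,1-\rho_*]$. Fix a symmetric odd function $c$ from Theorem 2, and define

$$c_k=\sum_{\ell\le r_{12}}\operatorname{cov}(x_k,z_{k\ell})\,c(\rho_\ell,z_{1\ell},z_{2\ell}),\qquad d_k=x_k-c_k. \tag{7}$$

Oddness makes (7) independent of the signs of the canonical pairs. Let $C_k,D_k$ be the corresponding sample matrices.

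Different canonical pairs are independent of one another and of the remaining signal factors. Hence $(c_1,c_2)$, $d_1$ and $d_2$ are pairwise independent Gaussian vectors, and

$$\operatorname{cov}(x_k)=\operatorname{cov}(c_k)+\operatorname{cov}(d_k),\qquad \operatorname{cov}(x_1,x_2)=\operatorname{cov}(c_1,c_2).$$

As in D-CCA, the entries of $c_1$ and of $c_2$ span the same $r_{12}$-dimensional space.

Let $\widetilde X_k$ be the soft-thresholded signal estimate of Shu, Wang and Zhu (2020, Section 2.2). Let $\widehat Z_k\in\mathbb R^{r_{12}\times n}$ contain their leading estimated canonical variables. Let $\widehat\rho_\ell$ be their estimated canonical correlations, projected onto $[\rho_*,1-\rho_*]$. Define

$$\widehat W_{\ell i}=c\big(\widehat\rho_\ell,(\widehat Z_1)_{\ell i},(\widehat Z_2)_{\ell i}\big),\qquad \widehat C_k=n^{-1}\widetilde X_k\widehat Z_k^\top\widehat W,\qquad \widehat D_k=\widetilde X_k-\widehat C_k. \tag{8}$$

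## 3 Theoretical Properties of the Estimators

Let $\Lambda_k$ be the largest eigenvalue of $\operatorname{cov}(x_k)$, and put

$$\delta_n=n^{-1/2}+\sum_{k=1}^2\Big(\frac{p_k\log p_k}{n\Lambda_k}\Big)^{1/2}.$$

For a set $I$ of subjects, let a superscript $I$ denote restriction to those columns, and define

$$\Delta_k(I)=\frac{\|(\widehat C_k-C_k)^I\|_F+\|(\widehat D_k-D_k)^I\|_F}{\|X_k\|_F}.$$

**Theorem 4 (Consistency).** *In the setting of Subsection 2.3, suppose that Assumption 1 of Shu, Wang and Zhu (2020) holds and that $\delta_n\to0$. Let the ranks be fixed and known, and let the canonical correlations be fixed. Then $\Delta_k(\{1,\dots,n\})=o_P(1)$. Moreover, for every $\varepsilon>0$ there are random sets $I_n$ of subjects with*

$$\mathbb P\{\#I_n\ge(1-\varepsilon)n\}\to1,\qquad \Delta_k(I_n)=O_P(\delta_n).$$

Thus, outside an arbitrarily small fraction of subjects, the decomposition inherits the error bound $\delta_n$ of the signal estimator.

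## 4 Discussion

Common and distinctive parts can be pairwise independent, reproduce the signals exactly, and be determined by them. The cost is a loss of global smoothness, which Theorem 3 shows to be unavoidable with one common factor.

The decomposition is not unique. Theorem 1 yields infinitely many solutions, since their laws accumulate at a law that is not a solution. In particular, exact reconstruction and pairwise independence do not identify a nonlinear encoder, even when the generating model is known. Every quantity involving at most $K$ sources, including the explained variances, is the same for all solutions.

The function in Theorem 2 is obtained as a limit, and we give no efficient algorithm for it. We also give no rate over all subjects. It remains open whether Lipschitz solutions exist, and whether $C^1$ solutions exist for $m\ge2$.

## References

De Lellis, C. and Székelyhidi, L. (2009), "The Euler equations as a differential inclusion," *Annals of Mathematics*, 170, 1417–1436.

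Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951), "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Annals of Mathematical Statistics*, 22, 1–21.

Feng, Q., Jiang, M., Hannig, J., and Marron, J. S. (2018), "Angle-based joint and individual variation explained," *Journal of Multivariate Analysis*, 166, 241–265.

Gladkov, N. A., Kolesnikov, A. V., and Zimin, A. P. (2020), "The multistochastic Monge–Kantorovich problem," arXiv:2008.07926.

Gromov, M. (1986), *Partial Differential Relations*, Springer.

Guttman, L. (1955), "The determinacy of factor score matrices with implications for five other basic problems of common-factor theory," *British Journal of Statistical Psychology*, 8, 65–81.

Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. (2013), "Joint and individual variation explained (JIVE) for integrated analysis of multiple data types," *Annals of Applied Statistics*, 7, 523–542.

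Ohayon, G., Michaeli, T., and Elad, M. (2024), "The perception-robustness tradeoff in deterministic image restoration," *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235.

Ore, O. (1931), "Linear equations in non-commutative fields," *Annals of Mathematics*, 32, 463–477.

Peeters, C. F. W. (2026), "Perspectives on latent factor indeterminacy and its implications for data representation," arXiv:2606.28854.

Rödl, V., Ruciński, A., and Szemerédi, E. (2006), "A Dirac-type theorem for 3-uniform hypergraphs," *Combinatorics, Probability and Computing*, 15, 229–251.

Romanovsky, J. V. and Sudakov, V. N. (1965), "On the existence of independent partition," *Trudy Matematicheskogo Instituta imeni V. A. Steklova*, 79, 5–10.

Shu, H. (2024), "D-CDLF: Decomposition of common and distinctive latent factors for multi-view high-dimensional data," arXiv:2407.00730.

Shu, H., Qu, Z., and Zhu, H. (2022), "D-GCCA: Decomposition-based generalized canonical correlation analysis for multi-view high-dimensional data," *Journal of Machine Learning Research*, 23(169), 1–64.

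Shu, H., Wang, X., and Zhu, H. (2020), "D-CCA: A decomposition-based canonical correlation analysis for high-dimensional datasets," *Journal of the American Statistical Association*, 115, 292–306.

Wilson, E. B. (1928), "On hierarchical correlation systems," *Proceedings of the National Academy of Sciences*, 14, 283–291.

# Supplementary Material

For a finite signed measure $\sigma$ on the source space, $M\sigma$ denotes its image under $F$.

## S.1 Proof of Theorem 1

Call two measures *equivalent* if they have the same image under $F$ and the same $(q-1)$-dimensional coordinate marginals. Let $\mathcal C$ be the set of probability densities that are equivalent to the law of $s$ and continuous outside a closed null set. For continuous $\phi:\mathbb R^q\to[0,1]$, put

$$V_\phi(P)=\inf_{g\in C_b(\mathbb R^N)}\int(\phi-g\circ F)^2\,dP=\mathbb E_P\operatorname{var}(\phi\mid F).$$

**Lemma S.1.** *If $p\in\mathcal C$ and $v=V_\phi(p)>0$, there are $p_\lambda\in\mathcal C$ converging weakly to $p$ as $\lambda\to\infty$, with $\limsup V_\phi(p_\lambda)\le v-v^2/64$.*

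*Proof.* **Step 1: an amplitude.** Put $\gamma_\xi=\prod_{i=1}^q\xi^\top\partial_iF$, and choose $\xi_0\in\mathbb R^N$ with $\gamma_{\xi_0}\not\equiv0$. By analyticity, there is an open set $\Omega$ of full probability on which $p$ is positive and continuous, $F$ is a submersion, and $\gamma_{\xi_0}\ne0$. The operator $M$ maps $C_c(\Omega)$ into $C_c(\mathbb R^N)$.

Take $\zeta\in C_c(\Omega)$ with $0\le\zeta\le1$ and $\int(1-\zeta)p\le v/2$. On $W=\{M(\zeta p)>0\}$ put $\bar\phi=M(\phi\zeta p)/M(\zeta p)$, and put $\bar\phi=0$ elsewhere. The function

$$A=\tfrac12(\phi-\bar\phi\circ F)\zeta p$$

belongs to $C_c(\Omega)$ and satisfies

$$|A|\le p/2,\qquad MA=0,\qquad M(\phi A)\ge0,\qquad \int M(\phi A)=\tfrac12\int(\phi-\bar\phi\circ F)^2\zeta p\ge v/4.$$

We will construct an exact equivalent perturbation close to $A\cos(\lambda\xi^\top F)$.

**Step 2: analytic coefficients.** Fix a small $\varepsilon>0$ and a point $z_0\in W$. Cover $\operatorname{supp}\zeta$ by finitely many relatively compact analytic product charts $(z,w)$ in $\Omega$, with $z=F$. Split $A/\gamma_{\xi_0}$ and $\zeta p/\gamma_{\xi_0}$ by a partition of unity. In each piece, set $z=z_0$ and approximate by a smooth compactly supported function of $w$.

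Summing the pieces gives smooth functions $b_1,b_2$ on $F^{-1}(U)$, where $U$ is a small ball centered at $z_0$. They can be chosen so that $\gamma_{\xi_0}b_1$ and $\gamma_{\xi_0}b_2$ are uniformly as close as we wish to $A$ and $\zeta p$. Their supports lie in a fixed compact subset of $\Omega$.

Let $D=\partial_1\cdots\partial_q$, and define

$$L_ih=M\big[D\{b_i\,(h\circ F)\}\big],\qquad h\in C_c^\infty(U).$$

By the chain rule, $L_i$ is a differential operator of order at most $q$, with degree-$q$ symbol $\sigma_i(z,\xi)=M(\gamma_\xi b_i)(z)$. Its coefficients are analytic. Indeed, each is a sum of integrals in $w$ of an analytic function of $(z,w)$ times a compactly supported function of $w$ alone.

At $\xi_0$, the symbols $\sigma_1$ and $\sigma_2$ are close to $MA=0$ and $M(\zeta p)>0$. We may therefore arrange that, for all $\xi$ near $\xi_0$,

$$\widetilde A:=\gamma_\xi\Big(b_1-\frac{\sigma_1(F,\xi)}{\sigma_2(F,\xi)}\,b_2\Big)\quad\text{satisfies}\quad|\widetilde A-A|\le\varepsilon p\ \text{ on }F^{-1}(U).$$

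This remains true if $U$ is shrunk.

**Step 3: exact cancellation.** We claim that there are differential operators $P_1,P_2$ with analytic coefficients on $U$, not both zero, such that

$$L_1P_1=L_2P_2. \tag{S.1}$$

Write $P_ih=\sum_{|\alpha|\le d}\partial^\alpha(f_{i\alpha}h)$, and write both sides of (S.1) in the same form. Then (S.1) is a homogeneous linear system in the $f_{i\alpha}$ over the integral domain of analytic functions on $U$. It has $2\binom{d+N}{N}$ unknowns and $\binom{d+q+N}{N}$ equations. For large $d$ it has a nonzero solution.

Now let $d$ be the larger of the two orders, and let $\tau_i$ be the degree-$d$ symbol of $P_i$. Then $\sigma_1\tau_1=\sigma_2\tau_2$. Since $\sigma_2\not\equiv0$, we have $\tau_1\not\equiv0$. Choose $\xi\neq0$ near $\xi_0$ such that $\tau_1(\cdot,\xi)\not\equiv0$; its zero set is null. For $\chi\in C_c^\infty(U)$ supported away from that set, with $0\le\chi\le1$, put

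$$h=\frac{\chi(z)e^{\mathrm i\lambda\xi^\top z}}{(\mathrm i\lambda)^{d+q}\tau_1(z,\xi)},\qquad f_\lambda=\operatorname{Re}D\big\{b_1\,((P_1h)\circ F)-b_2\,((P_2h)\circ F)\big\}.$$

The operator $D$ makes every $(q-1)$-dimensional marginal of $f_\lambda$ vanish, and (S.1) gives $Mf_\lambda=0$. Collecting the highest power of $\lambda$ gives

$$f_\lambda=(\chi\circ F)\,\widetilde A\cos(\lambda\xi^\top F)+O(1/\lambda) \tag{S.2}$$

uniformly, with support in a fixed compact subset of $\Omega$.

**Step 4: the gain.** By Vitali's covering theorem, choose finitely many disjoint balls $U$ and cutoffs whose sum $\chi$ satisfies $\int(1-\chi)M(\phi A)\le\varepsilon$. Let $f_\lambda$ now denote the sum of their perturbations. For large $\lambda$ we have $|f_\lambda|\le p$, so $p_\lambda=p+f_\lambda\in\mathcal C$.

By (S.2) and the Riemann–Lebesgue lemma, both $f_\lambda$ and $R_\lambda=M(\phi f_\lambda)$ tend to zero against bounded test functions. The mean of $|\cos|$ is $2/\pi$, so

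$$\liminf\|R_\lambda\|_{L^1}\ge(2/\pi)(v/4-2\varepsilon)\ge v/8$$

for small $\varepsilon$. Put $\mu=Mp=Mp_\lambda$. Then

$$V_\phi(p_\lambda)=\int\phi^2p_\lambda-\int\frac{\{M(\phi p)+R_\lambda\}^2}{\mu}=v-\int\frac{R_\lambda^2}{\mu}+o(1).$$

The Cauchy–Schwarz inequality gives $\int R_\lambda^2/\mu\ge\|R_\lambda\|_{L^1}^2$, which proves the lemma. □

*Proof of Theorem 1.* The weak closure $\mathcal K$ of $\mathcal C$ is a compact metrizable space, because the one-dimensional marginals are fixed. Its elements are equivalent to the law of $s$.

The function $V_\phi$ is upper semicontinuous on $\mathcal K$, so its continuity points form a dense $G_\delta$ set. At such a point $P$ we have $V_\phi(P)=0$. Otherwise, approximating $P$ from $\mathcal C$ and applying Lemma S.1 would contradict continuity.

Apply this to $\phi_i(s)=(1+e^{-s^{(i)}})^{-1}$ for each entry $s^{(i)}$ of $s$. For a dense set of $P\in\mathcal K$, every coordinate is then a Borel function of $F$, $P$-almost surely. These functions form the required map $G$.

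Finally, if $F(G(z))=z$ almost surely, the law of $G(z)$ is carried by $\{s:G(F(s))=s\}$. This set meets each level set of $F$ at most once. It is Lebesgue null by Fubini's theorem in submersion charts. So that law differs from the law of $s$. □

## S.2 Proof of Theorem 2

We alternate between confining the source law to thinner tubes and fixing it on smooth pieces of a graph. Each change is corrected exactly in a region left unchanged by that step.

Here $F$ is the linear map (6). We use both the coordinates $s=(s_0,\dots,s_K)$ and $(z,w)=(F(s),s_0)$. Let $V_j$ be the subspace on which only $s_j$ is nonzero, and let $M_j\sigma$ be the image of $\sigma$ under deletion of $s_j$. Write $\sigma\sim\sigma'$ if $M\sigma=M\sigma'$ and $M_j\sigma=M_j\sigma'$ for $j=0,\dots,K$.

Functions and measures may depend on $t$. Identities between measures are required for every $t$. Continuity, supports and uniform bounds refer to $(t,s)$ jointly. Sets and cutoffs in $z$-space do not depend on $t$.

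Let $p^*$ be the source density and $\mu=Mp^*$. The function $\mu$ is positive, and all its $z$-derivatives are jointly continuous. Put $Lz=\sum_kB_k^\top z_k$, and let $\ell z$ be the first entry of $Lz$. The rank condition implies that $LF$ maps each $V_j$ onto $\mathbb R^m$.

A *fiber* is a set $\{t\}\times(s+V_j)$. An open set $O$ is *absorbing* if it meets every fiber, for every $j$. Coordinate projections are open maps, so:

(A) If $O$ is absorbing and $Q$ is compact, some compact subset of $O$ meets every fiber that meets $Q$.

Let $\omega_j$ denote a smooth compactly supported probability density on $V_j$, regarded as a measure on the source space. Trigonometric approximation and the Riemann–Lebesgue lemma give:

(B) If $A(t,s,\theta)$ is continuous, compactly supported in $s$, and $\mathbb Z^m$-periodic in $\theta$, then $\omega_j*\{A(t,s,\lambda Lz)\}\to\omega_j*\int_{[0,1]^m}A\,d\theta$ uniformly as $\lambda\to\infty$.

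**Lemma S.2 (Exact correction).** *Fix an absorbing set $O$, a compact set $Q$, and $\omega_0,\dots,\omega_K$. There are a compact $Q'\subset O$ and a constant $C$ with the following property. If $\sigma$ is supported in $Q$, $M\sigma=0$, and each $\omega_j*\sigma$ is a continuous function, then some continuous $f$ supported in $Q'$ satisfies*

$$f\sim\sigma,\qquad\|f\|_\infty\le C\max_j\|\omega_j*\sigma\|_\infty.$$

*Proof.* Fix $t$. We first show that for each $s$ there is a finitely supported signed measure $\nu_s$ on the section $O_t$ with $M_i\nu_s=M_i\delta_s$ for all $i$.

Suppose this can be done for the indices $i<j$; for $j=0$ take the zero measure. A small translate of $\nu_s$ works for points near $s$. Hence, along any compact segment, all atoms can be kept in one compact subset of $O_t$.

Choose $s'\in O_t\cap(s+V_j)$, put $u=(s'-s)/b$ for a large integer $b$, and write

$$\delta_s=\delta_{s'}+\sum_{l=0}^{b-1}(\delta_0-\delta_u)*\delta_{s+lu}.$$

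Replace each $\delta_{s+lu}$ by $\nu_{s+lu}$. This preserves $M_i$ for $i<j$. It also preserves $M_j$, because $M_j(\delta_0-\delta_u)=0$. All atoms lie in $O_t$ when $b$ is large. This completes the induction.

On any fixed compact set, translates of finitely many such measures $\nu_l$, belonging to points $(t_l,s_l)$, suffice. With a subordinate smooth partition of unity $\phi_l$, define

$$\mathcal AH=\sum_l(\phi_lH)*\nu_l*\delta_{-s_l}.$$

Then $M_j\mathcal AH=M_jH$ for all $j$, and $\mathcal AH$ is supported in a fixed compact subset of $O$.

Next put

$$f_0=\sigma-(\delta_0-\omega_0)*\cdots*(\delta_0-\omega_K)*\sigma.$$

Then $f_0\sim\sigma$. It is continuous, has fixed compact support, and satisfies $\|f_0\|_\infty\le2^{K+1}\max_j\|\omega_j*\sigma\|_\infty$.

Since $\int f_0\,dw=0$, we can write $f_0=\sum_{i\le m}\partial_{w_i}H_i$, with derivatives taken at fixed $z$. The $H_i$ are supported in a fixed box, and $H_i,\partial_{w_i}H_i$ are continuous and bounded by $C\|f_0\|_\infty$. Explicitly, fix a smooth compactly supported density $\omega$ on $\mathbb R$, and take

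$$J_i=\omega(w_1)\cdots\omega(w_i)\int f_0\,dw_1\cdots dw_i,\qquad H_i=\int_{-\infty}^{w_i}(J_{i-1}-J_i).$$

Set $f=\sum_i\partial_{w_i}\mathcal AH_i$. Then $Mf=0$ and $M_jf=M_jf_0$. The bound follows because $\mathcal A$ uses only translations and smooth multipliers. □

A *state* consists of probability measures $P=(P_t)$ and sets $\Gamma,T,Z$ with these properties.

- $P\sim p^*$.
- $\Gamma$ is closed, carries $P$, and lies in an open set $T$. The sections $T_{t,z}\subset\mathbb R^m$ are convex and locally uniformly bounded.
- $Z\subset\mathbb R^N$ is a finite union of compact polytopes. Over $Z$, the set $\Gamma$ is the graph of a function $h$ that is smooth near $\mathcal T\times Z$.
- Off $Z$, the measure $P$ has a continuous density $p$, and $O=\{z\notin Z,\ p>0\}$ is absorbing.

**Lemma S.3 (Initial state).** *Put $\langle z\rangle=(1+|z|^2)^{1/2}$. For large $R$, there is a state with $Z=\emptyset$ and $T=\{|w|<R\langle z\rangle+2\}$.*

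*Proof.* Let $\mathcal E=\{|w|\ge R\langle z\rangle\}$. For large $R$, on $\mathcal E$ we have $|w|/C\le|s_j|\le C|w|$, $|s_j|\ge1/\kappa$ and $|z_k|\le\kappa|s_k|$. Assumption 1 gives

$$-w^\top\nabla_w\log p^*=s_0^\top\nabla U_0+\sum_{k\ge1}(s_k-z_k)^\top\nabla U_k\ge\kappa^2|w|.$$

Therefore $p^*(z,\tau w)\le p^*(z,w)e^{-\kappa^2(\tau-1)|w|}$ on $\mathcal E$ for $\tau\ge1$.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$I=\int_1^\infty\tau^{m-1}p^*(z,\tau w)\,d\tau,\qquad H=-\zeta(|w|-R\langle z\rangle)\,wI.$$

Since $\operatorname{div}_w(wI)=-p^*$,

$$p^*-\operatorname{div}_wH=(1-\zeta)p^*+\zeta'|w|I.$$

This function is nonnegative, equals $p^*$ off $\mathcal E$, and vanishes outside $\Gamma=\{|w|\le R\langle z\rangle+1\}$. Also,

$$|H|+|\nabla H|\le C|w|^{a+2}p^*1_{\mathcal E},$$

with $C$ independent of $R$.

Take $\omega_j$ supported in the unit ball, let $\Pi_jH=\omega_j(s_j)\int H\,ds_j$, and put

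$$p=p^*-\operatorname{div}_w\prod_{j=0}^K(1-\Pi_j)H.$$

Then $p\sim p^*$. Expand the product, and consider the term indexed by a nonempty set $S$ of blocks. It is supported where $|s_j|\le1$ for all $j\in S$, hence off $\mathcal E$. Since $p^*$ is a product density, this term is bounded by

$$Cp^*(s)\int_{|u|\ge R/C}|u|^{a+2}e^{-U_j(u;t)}\,du$$

for any $j\in S$. The integral tends to zero uniformly in $t$ as $R\to\infty$.

Thus, for large $R$, we have $p\ge0$ everywhere and $p\ge p^*/2$ off $\mathcal E$. Every $V_j$-fiber contains a point with $s_j=0$, which is off $\mathcal E$. So $O$ is absorbing. □

Fix a small $\alpha\in(0,1/6)$ and a smooth even probability density $\psi$ on $\mathbb R^m$ that is supported in the unit ball and equals $2$ on $[-3\alpha,3\alpha]^m$. Write $\psi_\eta(w)=\eta^{-m}\psi(w/\eta)$.

**Lemma S.4 (Thinning).** *Given a state, let $\beta\in C_c^\infty(\mathbb R^N\setminus Z)$ satisfy $0\le\beta\le1$, with $O\cap\{\beta<1\}$ absorbing. Let $E$ be a compact subset of $U=\operatorname{int}\{\beta=1\}$, let $O_1\subset O$ be absorbing, and let $\varepsilon>0$. There are a smooth function $g(t,z)$, a number $\eta\in(0,\varepsilon)$, and a new state with the same $Z,h$, such that:*

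1. *$T'\subset T$, and $|w-g|<\varepsilon$ on $T'$ over $E$;*
2. *$p'=\mu(z)\psi_\eta(w-g)$ over $U$;*
3. *$O'\supset O\cap\{\beta<1\}$, and $O'\cap O_1$ is absorbing.*

*Proof.* By (A), choose a compact $Q_1\subset O_1$ that meets every fiber through $\Gamma\cap\{z\in\operatorname{supp}\beta\}$. Choose the $\omega_j$ so that $Q_1-\operatorname{supp}\omega_j\subset O_1$.

Over $\operatorname{supp}\beta$, the conditional density $p(w\mid z)=p/\mu$ is uniformly continuous. The convex hulls of the sections $\Gamma_{t,z}$ form a compact subset of $T$, by Carathéodory's theorem. Choose $\eta<\varepsilon$ so small that their closed $2\eta$-neighborhoods lie in $T$ and $\psi_\eta*p(\cdot\mid z)$ is uniformly close to $p(\cdot\mid z)$.

Take a partition of unity $\phi_i(w)$ whose supports have diameter at most $\delta\le\eta/2$, with nodes $w_i$ in these supports. Let $g_0(t,z,\theta)$ be the 1-periodic step function that equals $w_i$ on consecutive intervals of lengths $\int\phi_i(w)p(w\mid z)\,dw$. Mollify it in $\theta$, which makes it jointly continuous, and then approximate uniformly by a smooth function.

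This gives a smooth periodic $\widetilde g$ within $2\delta$ of $\operatorname{conv}\Gamma_{t,z}$, with $\int_0^1|\widetilde g-g_0|\,d\theta\le2\delta$. Hence

$$\Big|\int_0^1\psi_\eta(w-\widetilde g)\,d\theta-\{\psi_\eta*p(\cdot\mid z)\}(w)\Big|\le3\delta\operatorname{Lip}(\psi_\eta).$$

Put $g(t,z)=\widetilde g(t,z,\lambda\ell z)$ and $\sigma=\beta\{\mu\psi_\eta(w-g)-p\}$. Then $M\sigma=0$, and $\sigma$ is supported in a compact set independent of $\eta,\delta,\lambda$. By (B), choosing $\eta$, then $\delta$, then $\lambda$ makes $\max_j\|\omega_j*\sigma\|_\infty$ arbitrarily small.

Apply Lemma S.2 to $O\cap\{\beta<1\}$. We obtain $f\sim\sigma$ with $|f|\le(1-\beta)p/2$. The measure $P'=P+\sigma-f$ is nonnegative and equivalent to $P$. Take

$$\Gamma'=(\Gamma\cap\{z\notin U\})\cup\{z\in\operatorname{supp}\beta,\ |w-g|\le\eta\},$$

$$T'=T\setminus\{z\in E,\ |w-g|\ge\varepsilon\}.$$

It remains to check that $O'\cap O_1$ is absorbing. On $Q_1$, the function $\omega_j*p$ is bounded below and $\omega_j*(\sigma-f)$ is arbitrarily small. So $\omega_j*p'>0$ there, and every fiber through $Q_1$ meets $O'\cap O_1$. Any other fiber meets $O_1$ at a point where $\beta=0$, and this point lies in $O'$. □

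**Lemma S.5 (Fixing smooth pieces).** *Consider the state produced by Lemma S.4, and suppose that $E$ is a finite union of compact polytopes. For all large $\lambda$, there is a state with the same $T$, the same graph over $Z$, and $Z$ enlarged by*

$$Z_\lambda=\{z\in E:\lambda Lz\in[-\alpha,\alpha]^m+\mathbb Z^m\}.$$

*Proof.* The function $g$ and number $\eta$ are now fixed. Over $U$, the variable $u=(w-g)/\eta$ has conditional density $\psi$. Put $S=E\times[-\alpha,\alpha]^m$.

Choose a smooth cutoff $b(z,\theta)\in[0,1]$ that equals $1$ near $S$ and has compact support in $U\times(-2\alpha,2\alpha)^m$. Choose a smooth $\gamma(z,\theta)\ge0$ that vanishes exactly on $S$ and has small $C^1$ norm. For $|v|\le1$, the map $\theta\mapsto\theta+\gamma(z,\theta)v$ has a smooth inverse $\Theta(z,u,v)$.

Let $R_{z,\theta}$ be the law of $\theta+\gamma(z,\theta)v$ for $v\sim\psi$. The measure $\int bR_{z,\theta}\,d\theta$ has density

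$$\psi_0(u\mid z)=\int\psi(v)\,b(z,\Theta)\,|\det\partial_u\Theta|\,dv.$$

For small $\gamma$, this density is at most $2$ and is supported in $[-3\alpha,3\alpha]^m$. So $\psi_0\le\psi$. Its mass is $\bar b(z)=\int b\,d\theta<1$. Define probability measures

$$Q_{z,\theta}=bR_{z,\theta}+\frac{1-b}{1-\bar b}(\psi-\psi_0),\qquad\theta\in[-\tfrac12,\tfrac12)^m,$$

and extend them periodically in $\theta$. Over $U$, replace the conditional law of $u$ by $Q_{z,\lambda Lz}$. Let $\sigma_\lambda$ be the resulting change of measure. It has fixed compact support and $M\sigma_\lambda=0$.

We claim that $\omega_j*\sigma_\lambda$ is continuous and tends uniformly to zero. Write

$$Q_{z,\theta}-\psi=(bR_{z,\theta}-\psi_0)+\Big(\frac{1-b}{1-\bar b}-1\Big)(\psi-\psi_0).$$

The second term is continuous with mean zero in $\theta$, so (B) applies. By Fourier expansion in $\theta$, the first term contributes the distribution

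$$\eta^{-m}\mu(z)\sum_{\nu\in\mathbb Z^m\setminus\{0\}}\int\psi(v)\,b(z,\Theta)\,|\det\partial_u\Theta|\,e^{2\pi\mathrm i\nu^\top(\lambda Lz-\Theta)}\,dv.$$

For large $\lambda$, the gradient of the phase along $V_j$ has norm at least $\lambda|\nu|/C$. Its higher derivatives are $O(|\nu|)$. After convolution with $\omega_j$, integrating by parts $m+1$ times bounds each summand by $C(\lambda|\nu|)^{-m-1}$. These bounds are summable and uniform, which proves the claim.

Correct $\sigma_\lambda$ by Lemma S.2 in the absorbing set $O\cap\{\beta<1\}$. For large $\lambda$ the correction is at most $p/2$ there. So nonnegativity and the absorbing property are preserved.

The new measure has a continuous density off $Z\cup Z_\lambda$. Let $\theta(z)\in[-\frac12,\frac12)^m$ represent $\lambda Lz$ modulo $\mathbb Z^m$. Over the interior of $\{z:b(z,\theta(z))=1\}$, delete from $\Gamma$ the points with $|u-\theta(z)|>\gamma(z,\theta(z))$. The remaining set is closed and carries the new measure. Over $Z_\lambda$ it is the graph of $g+\eta\theta(z)$, which is smooth near $\mathcal T\times Z_\lambda$. □

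*Proof of Theorem 2.* Start from Lemma S.3. At stage $i$, put $\varepsilon=1/i$ and proceed as follows.

**Preparing the stage.** Take a fine grid of closed cubes subdividing the unit lattice cubes. Let $E_0$ be the union of the cubes that meet $Z$, and let $E$ be the union of the other cubes in $[-i,i]^N$. Since $\Gamma$ is closed and locally bounded, a fine enough grid gives $|w-h|<\varepsilon$ on $\Gamma$ over $E_0$. We also arrange that $\operatorname{vol}(E_0\setminus Z)\le\varepsilon$. Over $E_0$, intersect $T$ with $\{|w-h|<\varepsilon\}$.

Let $E_1$ and $E_2$ be the parts of $E$ where $\cos(2\pi\lambda_0\ell z)$ is nonnegative and nonpositive, respectively. Choose a cutoff $\beta\in C_c^\infty(\mathbb R^N\setminus Z)$ equal to $1$ near $E$. Put $\beta_l=\beta\,b_l(\lambda_0\ell z)$ for $l=1,2$. Here $b_l$ is a smooth even periodic cutoff that equals $1$ near the corresponding closed half-period but is not identically $1$.

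For large $\lambda_0$, both sets $O\cap\{\beta_l<1\}$ are absorbing. Indeed, by (A), every fiber through $\Gamma\cap\{z\in\operatorname{supp}\beta\}$ contains a relative ball of fixed radius inside $O$. On this ball $\lambda_0\ell z$ runs through a full period. Every other fiber meets $O$ where $\beta=0$.

**Performing the stage.** Apply Lemma S.4 to $(\beta_1,E_1)$ with $O_1=O\cap\{\beta_2<1\}$. Its third conclusion permits a second application, to $(\beta_2,E_2)$. Then apply Lemma S.5 to $E_2$.

By equidistribution, $E_2$ occupies asymptotically half of $E$, and $Z_\lambda$ occupies asymptotically the fraction $(2\alpha)^m$ of $E_2$. Choose the frequencies so that the new pieces fill at least the fraction $\alpha^m/3$ of $E\cap[-J,J]^N$ for each integer $J\le i$. Let $v_i$ be the volume of $[-J,J]^N\setminus Z$ after stage $i$. For $i\ge J$,

$$v_i\le v_{i-1}-\tfrac13\alpha^m(v_{i-1}-1/i).$$

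Hence $v_i\to0$. Let $\mathcal N$ be the complement of the union of the interiors of the successive sets $Z$. It is closed, and it is null because polytopes have null boundaries.

**The limit.** The closures of the sections $T_{t,z}$ are nonempty, compact and nested. After stage $i$, their diameters are at most $2/i$ over $[-i,i]^N$. Let $c(t,z)$ be their unique common point.

On each of the closed sets $\mathcal T\times E_0$, $\mathcal T\times E_1$ and $\mathcal T\times E_2$, the function $c$ is within $1/i$ of a continuous function. These three sets cover $\mathcal T\times[-i,i]^N$. Letting $i\to\infty$ shows that $c$ is continuous.

Once a piece of graph is fixed, it is never changed. So $c$ is smooth off $\mathcal N$. The initial set $T$ gives the linear growth bound.

For every $t$, the successive measures have $z$-marginal $\mu$. After stage $i$ they satisfy $|w-c(t,z)|\le2/i$ over $[-i,i]^N$. They therefore converge weakly to the law of $(z,c(t,z))$. The marginals $M_j$ pass to the limit, which proves (5).

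**Symmetry.** In the normal example, $p^*$ is invariant under $s\mapsto-s$ and under exchange of $s_1,s_2$. Also $Lz=z_1+z_2$. Choose invariant grids and cutoffs, even mollifiers, and $\omega_1=\omega_2$.

In Lemma S.4, use a symmetric partition with nodes in increasing order. Then $g_0(t,-z,-\theta)=-g_0(t,z,\theta)$ for almost every $\theta$, and $g_0$ is invariant under exchange. Symmetrize its smooth approximation. In Lemma S.5, take $b,\gamma$ invariant under exchange and under $(z,\theta)\mapsto(-z,-\theta)$.

Finally, average each correction $f$ over the four symmetries. This preserves equivalence and all bounds. Every state is then invariant, so $c$ is symmetric and odd. □

## S.3 Proof of Theorem 3

Let $B=(B_1;\dots;B_K)\in\mathbb R^N$ and $\Phi(z)=z-Bc(z)$. Suppose that $c$ is $C^1$ and that $\Phi(z)$ has a bounded density.

The Jacobian determinant $1-B^\top\nabla c$ cannot vanish. Otherwise, some ball of radius $r$ would have an image of volume $o(r^N)$. The probability of that image would be at least a constant times $r^N$, contradicting the density bound.

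The determinant therefore has constant sign. So $\Phi$ maps each line parallel to $B$ into itself strictly monotonically, with the same orientation on all lines.

(i) Put $e=(s_1,\dots,s_K)$, $S=B^\top z/|B|^2$ and $S'=B^\top e/|B|^2$. Then $S-S'=s_0$. Condition on the line that contains $z$, which also contains $e$ and $\Phi(z)$.

The pairs $(S,S')$ and $(S,S-c)$ have the same conditional marginals. The second pair is comonotone on every line, or countermonotone on every line. By Hoeffding's covariance identity, these couplings uniquely minimize and maximize the mean squared difference, respectively. The conditional law of $(S,S')$ has a density, so it is neither coupling. Integrating the strict inequality gives $\mathbb E\,c^2\ne\mathbb E\,s_0^2$.

(ii) The difference $d_1-d_2=z_1-z_2$ is normal. By Cramér's theorem, independent summands of a normal variable are normal. So $(d_1,d_2)$ is a nondegenerate Gaussian vector.

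Given the common difference, $\Phi$ is a monotone transport between normal laws with affine means and constant variances. Hence $c$ is affine. After centering, $d_1,d_2$ span the same plane as $z_1,z_2$. If $c$ were uncorrelated with both, it would be constant, which would force $\rho=0$.

With zero means and equal variances, $\operatorname{var}(d_k)=1-\rho$. Both $d_1+d_2$ and $z_1+z_2$ are then independent of the difference. Thus

$$d_1+d_2=\pm\sqrt{\tfrac{1-\rho}{1+\rho}}\,(z_1+z_2),$$

which gives the stated formula. □

## S.4 Proof of Theorem 4

Write $X_k=A_kZ_k^*$, where $Z_k^*$ contains the standardized principal components of the signal. Let $\Theta$ be the cross-covariance matrix of these components. The proof of Theorem 3 in Shu, Wang and Zhu (2020) gives, after aligning signs,

$$\|\widetilde X_k-X_k\|_F=O_P(\delta_n\sqrt{n\Lambda_k}),\qquad\|\widehat Z_k^*-Z_k^*\|_F=O_P(\delta_n\sqrt n),$$

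$$\|\widehat A_k-A_k\|_2=O_P(\delta_n\sqrt{\Lambda_k}),\qquad\|\widehat\Theta-\Theta\|_2=O_P(\delta_n),\qquad\sqrt{n\Lambda_k}=O_P(\|X_k\|_F).$$

See their displays (S.13), (S.15), (S.22)–(S.23) and (S.30), and the intervening bounds.

The nonzero singular values of $\Theta$ are fixed and simple. Their singular vector pairs are therefore estimated with error $O_P(\delta_n)$, up to one sign per pair. Since $c$ is odd, we may align these signs without changing (8).

Let $Z_k$ be the true canonical sample matrix, and let $H_k$ be the matrix of loadings in (7). Then $\|H_k\|_2\le\sqrt{\Lambda_k}$, and

$$\frac{\|\widehat Z_k-Z_k\|_F}{\sqrt n}+\max_\ell|\widehat\rho_\ell-\rho_\ell|+\frac{\|n^{-1}\widetilde X_k\widehat Z_k^\top-H_k\|_2}{\sqrt{\Lambda_k}}=O_P(\delta_n). \tag{S.3}$$

Let $W$ be the true counterpart of $\widehat W$. Linear growth of $c$ gives $\|\widehat W\|_F=O_P(\sqrt n)$. Hence, uniformly in $I$,

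$$\Delta_k(I)\le O_P(\delta_n)+O_P(n^{-1/2})\,\|(\widehat W-W)^I\|_F. \tag{S.4}$$

Continuity and linear growth imply that, for each $\varepsilon>0$,

$$|c(\rho',z')-c(\rho,z)|\le\varepsilon+C_\varepsilon(|z'-z|+|\rho'-\rho|)+C(1+|z|)1_{\{|z|>1/\varepsilon\}}.$$

Apply (S.3) and the law of large numbers, and then let $\varepsilon\to0$. This gives $\|\widehat W-W\|_F=o_P(\sqrt n)$, and (S.4) proves consistency.

For the rate, choose a compact $Q\subset\mathbb R^2\setminus\mathcal N$ that contains all canonical pairs of a subject with probability greater than $1-\varepsilon/2$. Let $I_n$ be the set of subjects for which this happens. Then $\#I_n\ge(1-\varepsilon)n$ with probability tending to one.

Smoothness near $\mathcal T\times Q$ and linear growth give

$$|c(\rho',z')-c(\rho,z)|\le C_Q(|z'-z|+|\rho'-\rho|)$$

for all $z\in Q$, $z'\in\mathbb R^2$ and $\rho,\rho'\in\mathcal T$. By (S.3) and (S.4), $\Delta_k(I_n)=O_P(\delta_n)$. □
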